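# Fusing Likelihood and Score Fits into One Density at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Density models trained by likelihood and by score matching tend to win on different criteria, and it has been suggested that the two kinds of accuracy must be traded against each other. We show that the trade-off is only logarithmic. Let $q$ be any positive density on $\mathbb R^D$, and $s$ any locally square-integrable vector field, with Fisher divergence $J(s)$ from the data. From $N$ held-out samples and a tolerance $\eta>0$, we build one normalized density whose expected Fisher divergence is at most $J(s)+\eta$, and whose expected KL divergence exceeds that of $q$ by at most $\log(1+J(s)/\eta)/(N+1)$. The data density need only have locally finite Fisher information. This cost is optimal, including its leading constant, as $J(s)/\eta\to\infty$. We also give a high-probability version.

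As a consequence, over every class of such densities with finite, nonzero minimax KL and Fisher risks, one estimator attains both risks to within any factor greater than 2. The factor tends to 1 when the risks are regularly varying and the KL rate is slower than parametric. Our guarantees are statistical; we do not bound running time.

## 1 Introduction

A fitted density serves two kinds of purpose. Prediction and compression require it to put the right amount of mass in each region, which is measured by the KL divergence $K$. Mode finding and gradient-based sampling require the right shape, described by the gradient of the log density, or *score*. Error in the score is measured by the Fisher divergence $J$. Without further assumptions, neither divergence controls the other.

Wenliang et al. (2019) found this distinction to matter in practice. Their deep kernel exponential families, fit by score matching, generally captured shapes better than normalizing flows and autoregressive models, but often had lower likelihoods and could misweight separated modes. The flows, in turn, produced artifacts such as bridges between modes. Even within one model, adding noise in training helped the likelihood and hurt the score matching loss. Sorrenson et al. (2024) later speculated that a trade-off between estimating log densities and estimating their gradients applies to all density estimators. Conflicts of this kind do exist for other pairs of losses, such as global and pointwise risk (Cai et al., 2007).

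Must we choose? Given a model $q$ with good likelihood and a score estimate $s$ with good shape, we would like a single density as good as each on its own criterion. Mixing the two models, or averaging their log densities, generally keeps part of the error of both. Validation seems to offer little help, since Fisher divergences cannot in general be compared from samples (Section 2).

In this work we construct, from $N$ held-out points, a normalized density $\hat r$ with

$$
\mathbb E\,J(\hat r)\le J(s)+\eta,
\qquad
\mathbb E\,K(\hat r)\le K(q)+\frac{\log\left(1+J(s)/\eta\right)}{N+1}.
\tag{1}
$$

Here $\eta>0$ is ours to choose. If $\eta$ is a millionth of $J(s)$ and $N=10^4$, the cost in likelihood is below $0.0014$ nats. We assume only that $q$ is positive, that $s$ is locally square-integrable, and that the data density has locally finite Fisher information. Nothing depends on the dimension, the tails, or the mixing of a Markov chain, and $s$ need not be a gradient.

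The construction draws a point from $q$ and moves it by Langevin dynamics with drift $s$ for an exponentially distributed time. We show that the resulting density cannot lose both comparisons: *if its likelihood is worse than that of $q$, then its score is better than $s$*. The duration can therefore be tuned by held-out likelihood alone, without ever estimating a Fisher divergence.

Section 3 gives this result, a high-probability version, and lower bounds for both. Section 4 deduces simultaneous minimax optimality, and extends (1) to continuous proper scoring rules on compact spaces.

## 2 Background

**Two divergences.** Let $x_1,\dots,x_N$ be independent samples from an unknown density $p_0$ on $\mathbb R^D$. Call a density $p$ *regular* if $\sqrt p\in H^1_{\rm loc}$, that is, if its Fisher information is finite on bounded sets. Every positive $C^1$ density is regular, but regular densities may also have disconnected support. For regular $p$ and a vector field $s\in L^2_{\rm loc}$, the objective of score matching (Hyvärinen, 2005) is

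$$
J_p(s)=\frac12\int p\,\|\nabla\log p-s\|^2=\frac12\int\|2\nabla\sqrt p-\sqrt p\,s\|^2 .
$$

For a function $r\ge0$, put $J_p(r)=J_p(\nabla\log r)$ if $\log r\in H^1_{\rm loc}$, and $J_p(r)=\infty$ otherwise. If $\int r\le1$, put $K_p(r)=\int p\log(p/r)\ge0$. Normalizing such an $r$ leaves $J_p$ unchanged and can only decrease $K_p$. We omit the subscript when $p=p_0$.

**Standing assumptions.** The density $p_0$ is regular, $q$ is an everywhere positive probability density, and $s\in L^2_{\rm loc}(\mathbb R^D;\mathbb R^D)$. If $q$ and $s$ were learned from separate training data, we condition on those data.

**Scores cannot be validated.** Let $\varphi$ be the standard normal density on $\mathbb R$, and let $p_\pm\propto\varphi(x)\exp(\pm\sin(\omega x)/\omega)$. Fix $N$ and let $\omega\to\infty$. The joint densities of $N+1$ points, divided by $\varphi^{\otimes(N+1)}$, tend uniformly to 1, while the two scores differ by $2\cos(\omega x)$. The two Fisher risks of any estimator thus sum to at least
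$$(1-o(1))\,\mathbb E_\varphi\cos^2(\omega x)\to\tfrac12 .$$
This holds even when we are handed both candidate scores, one of which is exact. So no analogue of (1) holds for two *score* models, at any rate in $N$.

## 3 Fusing the Two Fits

Suppose first that $q$ and $s$ are smooth, and consider

$$
Y_0\sim q,\qquad dY_t=s(Y_t)\,dt+\sqrt2\,dB_t .
\tag{2}
$$

Let $T$ be an independent exponential time with rate $\lambda$, and let $\tilde r_\lambda$ be the density of $Y_T$, discarding any paths that explode before $T$. Large $\lambda$ keeps us near $q$, while small $\lambda$ gives more control to $s$. For general $q$ and $s$ we obtain $\tilde r_\lambda$ by approximation. Write

$$
r_\lambda=\frac{\tilde r_\lambda}{\int\tilde r_\lambda},\qquad W_\lambda=\frac{q}{\tilde r_\lambda}.
$$

**Proposition 1.** *Under the standing assumptions, there is a jointly measurable family of positive functions $(\tilde r_\lambda)_{\lambda>0}$, depending only on $q$ and $s$, such that $\int\tilde r_\lambda\le1$, $\log\tilde r_\lambda\in H^1_{\rm loc}$, and $\tilde r_\lambda/\lambda$ is nonincreasing in $\lambda$. For every regular $p_0$ it satisfies*

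$$
J(r_\lambda)+\lambda\,\mathbb E_{p_0}W_\lambda\;\le\;J(s)+\lambda .
\tag{3}
$$

*If $q$ and $s$ are smooth, we may take $\tilde r_\lambda$ to be the density of $Y_T$.*

(Proof in Appendix A.) When $K(q)$ is finite, $K(r_\lambda)\le K(q)+\mathbb E_{p_0}\log W_\lambda$. Jensen's inequality and $\log w\le w-1$ then give

$$
J(r_\lambda)\le J(s)+\lambda,\qquad K(r_\lambda)\le K(q)+\log\left(1+J(s)/\lambda\right),
\tag{4}
$$

$$
J(r_\lambda)+\lambda K(r_\lambda)\le J(s)+\lambda K(q).
\tag{5}
$$

These use no data, and hold for all regular $p_0$ at once.

**Choosing the rate.** If $r_\lambda$ predicts worse than $q$, then by (5) it has gained in score, and we can afford a larger $\lambda$. If it predicts better, we can afford a smaller one. Algorithm 1 therefore multiplies $\lambda$ by the likelihood ratio at each held-out point. This update makes (3) telescope.

> **Algorithm 1: Sequential fusion**
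>
> **input:** density $q$, field $s$, tolerance $\eta>0$, held-out points $x_1,\dots,x_N$
>
> Set $\lambda_0=(N+1)\eta$
>
> **for** $n=1,\dots,N$: set $\lambda_n=\lambda_{n-1}\,W_{\lambda_{n-1}}(x_n)$
>
> **return** $\hat r\propto\prod_{n=0}^N\tilde r_{\lambda_n}^{\,1/(N+1)}$

**Theorem 2.** *Under the standing assumptions, for every $N\ge0$ and $\eta>0$, the output of Algorithm 1 satisfies both bounds in (1). So does $r_{\lambda_n}$ with $n$ drawn uniformly from $\{0,\dots,N\}$.*

(Proof in Appendix B.1.) Bounds in expectation leave open whether both criteria are met on the same validation set. A stopping rule ensures that they are, and returns a single member of the family. For $N\ge1$ and $\delta\in(0,1)$, define

$$
\mu_j=\eta\left(1+\tfrac1N\right)^j,\qquad
M_j=\prod_{n=1}^N\frac{1+W_{\mu_j}(x_n)}2,\qquad
t_j=\frac{2j(j+1)}\delta .
$$

We start from the longest run, and shorten it for as long as the data clearly prefer $q$:

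$$
\hat\jmath=\min\{j\ge0: M_{j+1}\le t_{j+1}\}.
$$

**Theorem 3.** *Under the standing assumptions, suppose $J(s)<\infty$, and let $\Lambda=2+\log\big(N(1+J(s)/\eta)\big)$. Then $\hat\jmath$ is almost surely finite. With probability at least $1-\delta$, the density $\hat r=r_{\mu_{\hat\jmath}}$ satisfies both*

$$
J(\hat r)\le J(s)+\eta
\qquad\text{and}\qquad
K(\hat r)\le K(q)+\frac{5\Lambda\log(3N\Lambda/\delta)}N .
$$

(Proof in Appendix B.2.) Neither procedure needs to know $J(s)$ or $K(q)$.

### 3.1 Lower Bounds from Mixtures

Wenliang et al. (2019, Section 3.1) observed that the Fisher divergence barely notices the weights of nearly separated components. Densities of this form also show that our logarithms are necessary. In the next result, each input is perfect under one hypothesis: $s$ if the data come from $\pi$, and $q$ if they come from $q$.

**Theorem 4.** *Let $D=1$, and let $A,\eta>0$ satisfy $\ell:=\log(A/\eta)\ge12$. For each statement below there are smooth positive densities $\pi$ and $q$, with $s=\nabla\log\pi$ and $J_q(s)\le A$, such that it holds for every, possibly randomized, density estimator $\hat r$ based on $N$ samples.*

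*(a) Let $N\ge0$. If $\mathbb E_\pi J_\pi(\hat r)\le\eta$, then*
$$
\mathbb E_qK_q(\hat r)\ge\frac{\ell-2\log\ell-12}{N+1}.
$$

*(b) Let $N\ge1$ and $0<\delta<\frac14$. If $\Pr_\pi(J_\pi(\hat r)\le\eta)\ge\frac12$, then with probability at least $2\delta$ under $q$,*
$$
K_q(\hat r)\ge\frac{\ell-7}2\,\min\left\{1,\frac{\log(1/(4\delta))}N\right\}.
$$

(Proof in Appendix C.) The ratio between (a) and the cost $\log(1+A/\eta)/(N+1)$ in (1) tends to 1 as $A/\eta\to\infty$, uniformly in $N$. Part (b) shows that a *product* of two logarithms is needed in Theorem 3. It matches that theorem, taken at $J(s)=A$, up to a universal factor when $A/\eta\ge N$ and $e^{-N}\le\delta\le1/(N\Lambda)$.

### 3.2 Evaluating the Fused Model

Suppose that $q$ and $s=\nabla\log\tilde p$ are smooth, where $\tilde p$ is an unnormalized model, and that (2) does not explode. Then $\tilde r_\lambda=r_\lambda$, and reversibility of (2) gives, for almost every $x$,

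$$
r_\lambda(x)=\tilde p(x)\;\mathbb E\left[\frac{q(Y_T)}{\tilde p(Y_T)}\,\middle|\,Y_0=x\right].
\tag{6}
$$

The normalizer of $\tilde p$ cancels: the fused model inherits its normalization from $q$. Sampling from the output of Theorem 3 takes one run of (2), of expected duration at most $1/\eta$. Our theorems assume exact values of $\tilde r_\lambda$ at the held-out points. We do not analyze discretization or Monte Carlo error in (6).

### 3.3 Previous Attempts at Meeting Several Criteria

Efromovich (1998) showed that functions in Sobolev classes and their derivatives can be estimated simultaneously with sharp constants in $L^2$. That argument uses the Fourier structure of the class and of the loss. Koehler et al. (2022) bound KL by Fisher divergence through a log-Sobolev constant, which can be enormous for multimodal densities. We know of no earlier guarantee of the form (1) for arbitrary pairs of estimates.

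The closest result in spirit is due to Chernov and Vovk (2009), who compete with several experts, each judged by its own proper loss. They require every loss to be mixable, and state their results for binary outcomes. Recent work on forecasting under many losses also concerns finitely many outcomes (Frongillo et al., 2026; Liu et al., 2026). Our telescoping argument is a relative of their potential method. It is linear in the Fisher regret, however, so that loss need be neither mixable nor bounded. Very unequal regret guarantees appear in Even-Dar et al. (2008). Averaging sequential predictions is classical (e.g. Yang and Barron, 1999), as is comparing a density to a midpoint, as in $M_j$ (e.g. Birgé and Massart, 1993).

The density $r_\lambda$ is the stationary law of a diffusion with resetting (Evans and Majumdar, 2011). Xie et al. (2022) follow a flow by a short Langevin run in practice, and Esfandiari et al. (2025) empirically merge diffusion models trained for likelihood and for sample quality. Koehler et al. (2024) prove total variation bounds for Langevin dynamics with a learned score, started from data. Balasubramanian et al. (2022) bound the relative Fisher information of time-averaged Langevin dynamics under the sampler's own law; in (3), the expectation is under an arbitrary unknown $p_0$. Our proof of (3) uses a logarithmic test function, a classical device (Moser, 1961; Donsker and Varadhan, 1975).

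## 4 Consequences

### 4.1 Simultaneous Minimax Estimation

Let $\mathcal P$ be any class of regular densities. For estimators based on $n$ samples, define

$$
K_n^*=\inf_{\hat q}\sup_{p\in\mathcal P}\mathbb E_pK_p(\hat q),\qquad
J_n^*=\inf_{\hat s}\sup_{p\in\mathcal P}\mathbb E_pJ_p(\hat s).
$$

The first infimum is over all density estimators. The second is over all estimators with values in $L^2_{\rm loc}$, whether gradients or not. By (4), restricting the second to scores of normalized densities would not change it.

**Corollary 5.** *Suppose that $K_n^*$ and $J_n^*$ are positive and finite.*

*(a) For every $n$ and $c>2$, one density estimator has worst-case KL risk at most $cK_n^*$ and worst-case Fisher risk at most $cJ_n^*$.*

*(b) Suppose also that $nK_n^*\to\infty$, and that $K_m^*/K_n^*\to1$ and $J_m^*/J_n^*\to1$ whenever $n\to\infty$ with $m/n\to1$. Then one sequence of density estimators has worst-case risks $(1+o(1))K_n^*$ and $(1+o(1))J_n^*$.*

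(Proof in Appendix D.) The ratio conditions hold for regularly varying risks, such as $Cn^{-a}(\log n)^b$. Neither minimax constant needs to be known explicitly. The trade-off suggested by Sorrenson et al. (2024) therefore does not affect minimax rates, provided that error in the log density is measured by KL; their own illustration uses integrated squared error.

### 4.2 Other Scoring Rules

Algorithm 1 needs only an inequality of the form (3), and such inequalities are widely available. Let $\mathcal X$ be a compact metric space. Let $S(R,x)$ be a real-valued loss for predicting the probability measure $R$ and observing $x$, jointly continuous when measures carry the weak topology. Assume that $S$ is *proper*:

$$
\Delta_P(R):=\int\big(S(R,x)-S(P,x)\big)\,dP(x)\ge0\quad\text{for all }P,R.
$$

One example of $\Delta$ is the squared maximum mean discrepancy for a continuous kernel. Another, for $\mathcal X\subset\mathbb R^D$, is the excess squared error of the posterior-mean denoisers of $R$ under Gaussian noise, integrated against any finite measure on positive noise levels.

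**Theorem 6.** *For such $\mathcal X$ and $S$, any probability measures $Q,Q'$, and any $\eta>0$, there is a randomized estimator $\hat R$ based on $N$ samples such that, for every data distribution $P\ll Q$,*

$$
\mathbb E\,\Delta_P(\hat R)\le\Delta_P(Q')+\eta,\qquad
\mathbb E\,\mathrm{KL}(P\|\hat R)\le\mathrm{KL}(P\|Q)+\frac{\log(1+\Delta_P(Q')/\eta)}{N+1}.
$$

(Proof in Appendix E.)

## 5 Discussion

Likelihood fits and score fits can have complementary strengths, but there is almost no statistical reason to choose between them. Each can be trained by the method that suits it, and one density can then keep the accuracy of both. In particular, a score matching fit that misweights its components can be given the likelihood of any positive model, up to the cost in (1), while keeping the accuracy of its shape.

The main remaining obstacle is computational. For smooth inputs, sampling at a given $\lambda$ requires only a Langevin run. Tuning $\lambda$ requires density values, however, and the average in (6) can have large variance when the two models disagree strongly. Finding conditions under which the fused model can be tuned and evaluated efficiently remains open.

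---

# Supplementary material

## A The fused family exists

Call $v$ a *test function* if it is bounded, compactly supported, and in $H^1(\mathbb R^D)$. Write $\mathcal E_s(v)=\frac12\int\|2\nabla v-vs\|^2$, so that $J_p(s)=\mathcal E_s(\sqrt p)$. Say that $u>0$ is *admissible* for $(q,s,\lambda)$ if $\int u\le1$, $\log u\in H^1_{\rm loc}$, and every test function satisfies

$$
\mathcal E_{\nabla\log u}(v)+\lambda\int v^2\,\frac qu\;\le\;\mathcal E_s(v)+\lambda\int v^2 .
\tag{7}
$$

**Lemma 7.** *If $q$ and $s$ are smooth, then the law of $Y_T$, restricted to paths that have not exploded, has a smooth positive density $u$. It is admissible, and $u/\lambda$ is nonincreasing in $\lambda$.*

*Proof.* Let $\nu_t$ be the sub-probability law of $Y_t$. The law of $Y_T$ is $\nu=\lambda\int_0^\infty e^{-\lambda t}\nu_t\,dt$, which gives the mass bound and the monotonicity. For $\phi\in C_c^\infty$, Itô's formula gives

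$$
\lambda\int\phi\,d\nu-\lambda\int\phi\,q=\int(\Delta\phi+s\cdot\nabla\phi)\,d\nu .
$$

By elliptic regularity, $\nu$ has a smooth density $u\ge0$ solving

$$
\nabla\cdot(\nabla u-us)=\lambda(u-q).
\tag{8}
$$

Since $q\ge0$ and $u\not\equiv0$, the strong maximum principle for nonnegative supersolutions gives $u>0$.

Given a test function $v$, set $a=2\nabla v-vs$ and $b=2\nabla v-v\nabla\log u$. Then $a-b=v(\nabla\log u-s)$ and $\nabla(v^2/u)=vb/u$. Multiplying (8) by $v^2/u$ and integrating by parts,

$$
\lambda\int v^2\Big(\frac qu-1\Big)
=\int(\nabla u-us)\cdot\nabla\frac{v^2}u
=\int(a-b)\cdot b
\le\frac12\int\|a\|^2-\frac12\int\|b\|^2 .
$$

This is (7). ∎

**Lemma 8.** *Let $q_k\to q$ in $L^1$ be probability densities, let $s_k\to s$ in $L^2_{\rm loc}$, and let $\lambda_k\to\lambda>0$. If $u_k$ is admissible for $(q_k,s_k,\lambda_k)$, then a subsequence converges almost everywhere to a function admissible for $(q,s,\lambda)$.*

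*Proof.* Put $f_k=\log u_k$, and pass to a subsequence with $q_k\to q$ almost everywhere. Fix a ball $B$. Applying (7) to a test function equal to 1 on $B$ gives

$$
\sup_k\left[\frac12\int_B\|\nabla f_k\|^2+\lambda_k\int_Bq_ke^{-f_k}\right]<\infty .
\tag{9}
$$

Let $c_k$ be the mean of $f_k$ over $B$. By the Poincaré inequality and Rellich's theorem, a subsequence of $f_k-c_k$ converges to a finite limit, both weakly in $H^1(B)$ and almost everywhere.

The constants $c_k$ are bounded along this subsequence. If they had $+\infty$ as a limit point, Fatou's lemma would contradict $\int e^{f_k}\le1$. If they had $-\infty$ as a limit point, it would contradict (9), because $\int_Bq>0$. Diagonalizing over balls, we obtain $f_k\to f$ weakly in $H^1_{\rm loc}$ and almost everywhere.

Let $u=e^f$; then $\int u\le1$ by Fatou's lemma. For a fixed test function, the right side of (7) converges. On the left, the first term is weakly lower semicontinuous, and Fatou's lemma applies to the second. Thus $u$ is admissible. ∎

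**Lemma 9.** *If $u$ is admissible, then (7) holds for $v=\sqrt{p_0}$, for every regular $p_0$.*

*Proof.* We may assume $\mathcal E_s(v)<\infty$. Since $\nabla v\in L^2_{\rm loc}$, we then have $vs\in L^2_{\rm loc}$. Choose $\chi_R\in C_c^\infty$ with values in $[0,1]$, equal to 1 on the ball of radius $R$, and with $\|\nabla\chi_R\|\le1/R$. Apply (7) to $v_{R,k}=\chi_R\min(v,k)$.

As $k\to\infty$, dominated convergence gives

$$
2\nabla v_{R,k}-v_{R,k}s\;\to\;\chi_R(2\nabla v-vs)+2v\nabla\chi_R\quad\text{in }L^2 .
$$

As $R\to\infty$, this limit tends to $2\nabla v-vs$ in $L^2$, because $v\in L^2$. So the right side of (7) tends to $\mathcal E_s(v)+\lambda$. In both limits the functions and their gradients converge almost everywhere, and Fatou's lemma handles the left side. ∎

*Proof of Proposition 1.* For smooth inputs, combine Lemmas 7 and 9.

In general, mollify $q$ and $s$, and apply Lemma 7 to each approximation. Lemma 8 and a diagonal argument give one subsequence along which, for every rational $\lambda>0$, the densities converge almost everywhere to an admissible $\tilde r_\lambda$. Off a single null set, these limits are positive and finite, and $\tilde r_\lambda/\lambda$ is nonincreasing. On that null set, put $\tilde r_\lambda=\lambda$.

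For irrational $\lambda$, define $\tilde r_\lambda$ as the limit of $\tilde r_{\lambda'}$ along rationals $\lambda'\downarrow\lambda$. By monotonicity, the limit exists and is positive and finite, and the resulting family is jointly measurable. Lemma 8 shows that it is admissible, and Lemma 9 gives (3). ∎

When $q$ and $s$ are random, the family can be chosen measurably in them. Indeed, admissibility and monotonicity define a Borel set of triples $(q,s,(\log\tilde r_\lambda)_{\lambda\in\mathbb Q_{>0}})$ in the Polish space $L^1\times L^2_{\rm loc}\times(H^1_{\rm loc})^{\mathbb Q_{>0}}$. Any such set has a universally measurable selection over its projection (Kechris, 1995, Theorem 18.1).

## B Choosing $\lambda$

### B.1 Proof of Theorem 2

There is nothing to prove if $J(s)=\infty$. Otherwise, introduce an extra independent point $x_{N+1}\sim p_0$, and define $\lambda_{N+1}$ by the same update. Since $\lambda_n$ depends only on $x_1,\dots,x_n$, inequality (3) reads

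$$
J(r_{\lambda_n})+\mathbb E[\lambda_{n+1}\mid x_1,\dots,x_n]\le J(s)+\lambda_n .
$$

By induction, every $\lambda_n$ is integrable. Taking expectations and summing over $n=0,\dots,N$,

$$
\sum_{n=0}^N\mathbb E\,J(r_{\lambda_n})+\mathbb E\lambda_{N+1}\le(N+1)\big(J(s)+\eta\big).
\tag{10}
$$

Both terms on the left are nonnegative. Dropping the second gives the Fisher bound for a uniformly chosen index. Dropping the first gives

$$
\mathbb E[\lambda_{N+1}/\lambda_0]\le1+J(s)/\eta .
\tag{11}
$$

For the KL bound, assume $K(q)<\infty$. The update implies

$$
\sum_{n=0}^N\log\frac{p_0}{\tilde r_{\lambda_n}}(x_{n+1})
=\sum_{n=0}^N\log\frac{p_0}q(x_{n+1})+\log\frac{\lambda_{N+1}}{\lambda_0}.
$$

The negative part of each term on the left has expectation at most 1, since $(\log z)_+\le z$ and $\int\tilde r_{\lambda_n}\le1$. We can therefore take expectations term by term. Jensen's inequality and (11) give

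$$
\sum_{n=0}^N\mathbb E\,K(\tilde r_{\lambda_n})\le(N+1)K(q)+\log\big(1+J(s)/\eta\big).
$$

As $K(r_\lambda)\le K(\tilde r_\lambda)$, this proves the claim for a uniformly chosen index.

Finally, the geometric mean of the $\tilde r_{\lambda_n}$ has integral at most 1 by Hölder's inequality. Hence $K(\hat r)$ is at most the average of the $K(\tilde r_{\lambda_n})$. The score of $\hat r$ is the average of their scores, so by convexity $J(\hat r)$ is at most the average of the $J(r_{\lambda_n})$. ∎

### B.2 Proof of Theorem 3

We will need the following inequality.

**Lemma 10.** *Let $L\ge0$ and $\theta=1/(1+L)$. For all $w>0$,*
$$
\Big(\frac{1+w}2\Big)^{-\theta}\le1-\frac\theta2\min(\log w,L).
$$

*Proof.* The left side is decreasing, so it suffices to take $w=e^{2y}$ with $y\le L/2$. Then $(1+w)/2=e^y\cosh y$, and we must show that

$$
F(y):=\theta y+\theta\log\cosh y+\log(1-\theta y)\ge0 .
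$$

We have $F(0)=0$ and $F'(y)=\theta\big(\tanh y-\frac{\theta y}{1-\theta y}\big)$. For $t\ge0$, the bound $e^{2t}\ge1+2t$ gives $\tanh t\ge t/(1+t)$.

On $[0,L/2]$ we have $\theta(1+2y)\le1$, so $\frac y{1+y}\ge\frac{\theta y}{1-\theta y}$ and $F'\ge0$. For $y<0$ we have $\frac{|y|}{1+|y|}\ge\frac{\theta|y|}{1+\theta|y|}$, so $F'\le0$. Thus $F\ge0$. ∎

Write $W_j=W_{\mu_j}$, $L=\Lambda-2$, and $\theta=1/(1+L)$. By (3), $\mathbb E_{p_0}W_j\le1+J(s)/\mu_j$. So $\mathbb EM_j$ is bounded in $j$, and $\Pr(M_j>t_j)\to0$. Hence $\hat\jmath$ is almost surely finite.

**The score.** If $j\ge1$ and $\mathbb E_{p_0}W_j\le1$, then $\mathbb EM_j\le1$, so $\Pr(M_j>t_j)\le1/t_j$. Since $\sum_{j\ge1}1/t_j=\delta/2$, with probability at least $1-\delta/2$ every $j\ge1$ with $M_j>t_j$ has $\mathbb E_{p_0}W_j>1$.

On this event, if $\hat\jmath\ge1$, then $M_{\hat\jmath}>t_{\hat\jmath}$, and (3) gives $J(\hat r)\le J(s)$. If $\hat\jmath=0$, then (4) gives $J(\hat r)\le J(s)+\eta$.

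**The likelihood.** Assume $K(q)<\infty$, and let $m_j=\mathbb E_{p_0}\min(\log W_j,L)$. Since $\mu_j\ge\eta$,

$$
\mathbb E_{p_0}\log W_j-m_j\le e^{-L}\,\mathbb E_{p_0}W_j\le1/N .
\tag{12}
$$

Markov's inequality for $M_j^{-\theta}$ and Lemma 10 give

$$
\Pr(M_j\le t_j)\le t_j^\theta\exp(-N\theta m_j/2).
$$

If $m_j>2\Lambda(\log t_j)/N$, this is at most $t_j^{\theta(1-\Lambda)}=1/t_j$. A union bound shows that, with probability at least $1-\delta/2$,

$$
m_{\hat\jmath+1}\le\frac{2\Lambda\log t_{\hat\jmath+1}}N .
\tag{13}
$$

If $\mu_{\hat\jmath}\ge NJ(s)$, then (4) already gives $K(\hat r)\le K(q)+1/N$. Otherwise $(1+1/N)^{\hat\jmath}\le e^L$, so $\hat\jmath\le2NL$ and $t_{\hat\jmath+1}\le(3N\Lambda/\delta)^2$. Monotonicity of $\tilde r_\lambda/\lambda$ gives $W_j\le(1+1/N)W_{j+1}$. Combining this with (12) and (13),

$$
K(\hat r)-K(q)\le\mathbb E_{p_0}\log W_{\hat\jmath}\le\frac{2+4\Lambda\log(3N\Lambda/\delta)}N .
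$$

Since $\Lambda\ge2$, this is at most the stated bound. The two good events hold together with probability at least $1-\delta$. ∎

## C Lower bounds from mixtures

We prove Theorem 4 with a pair of densities depending on $a,w\in(0,1)$ and on $0<\varepsilon\le\min(w,1-w)/4$.

**The densities.** Let $b$ be smooth and positive, equal to 1 on $[-3,1]$, with $\int b=5$. Let $b_1$ and $b_2$ be smooth probability densities supported in $(-2,-1)$ and $(0,1)$. Set

$$
\pi=\varepsilon b+(w-3\varepsilon)b_1+(1-w-2\varepsilon)b_2 .
$$

Under $\pi$, the intervals $I=[-3,0]$ and $I'=[0,1]$ have masses $w$ and $1-w-\varepsilon$.

Choose a smooth $\chi$ with values in $[0,1]$, supported in $I$, equal to 1 on $[-2,-1]$, and with $\int(\chi')^2\le4$. Let $Z=\int\chi^2\pi\in[w-2\varepsilon,w]$, and define

$$
q=\pi\left(1-a+a\chi^2/Z\right).
$$

Then $(1-a)\pi\le q\le\pi/Z$ and $q(I)\ge a$. Since $\pi=\varepsilon$ wherever $\chi'\ne0$,

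$$
J_q(s)=\frac12\int\pi\,\frac{(2a\chi\chi'/Z)^2}{1-a+a\chi^2/Z}
\le\frac{2a}Z\int\pi(\chi')^2\le\frac{16a\varepsilon}w .
$$

Dilating the line multiplies all Fisher divergences by a common factor and preserves KL divergences. We will choose $a,w,\varepsilon$ using only $\ell$, $N$ and $\delta$. We may therefore assume that $A=16a\varepsilon/w$ and $\eta=Ae^{-\ell}$.

**A very accurate score fixes the weights.** Let $r$ be a density with $J_\pi(r)<\infty$, and let $\omega(r)$ be the oscillation of $\log(r/\pi)$ on $[-3,1]$. Since $\pi\ge\varepsilon$ there, Cauchy–Schwarz gives

$$
\omega(r)^2\le8J_\pi(r)/\varepsilon .
\tag{14}
$$

Comparing the masses of the two intervals,

$$
\frac1{r(I)}\ge1+\frac{r(I')}{r(I)}\ge1+e^{-\omega(r)}\,\frac{1-w-\varepsilon}w .
\tag{15}
$$

*Proof of (a).* Choose $w$ so that $w^{N+1}=\ell^2e^{-\ell}$. Since $q\le\pi/Z$, we have $\mathbb E_qJ_\pi(\hat r)\le Z^{-N}\eta$. By (14),

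$$
\big(\mathbb E_q\,\omega(\hat r)\big)^2\le\frac{128\,e^{-\ell}}{wZ^N}\le\frac{144}{\ell^2}
$$

for all small enough $\varepsilon$. Concavity gives $\log(1+tz)\ge t\log(1+z)$ for $t\in[0,1]$ and $z\ge0$. With $e^{-\omega}\ge1-\omega$, (15) therefore implies

$$
-\log r(I)\ge\big(1-\omega(r)\big)\log\frac{1-\varepsilon}w .
$$

Let $h$ be the binary entropy. For $a\ge\frac12$, data processing through the indicator of $I$ gives $K_q(r)\ge-a\log r(I)-h(a)$. Hence

$$
\mathbb E_qK_q(\hat r)\ge a\Big(1-\frac{12}\ell\Big)\log\frac{1-\varepsilon}w-h(a).
$$

As $a\to1$ and $\varepsilon\to0$, the right side tends to $(1-12/\ell)(\ell-2\log\ell)/(N+1)$. This is strictly larger than the claimed bound, so suitable $a$ and $\varepsilon$ exist, independently of $\hat r$. ∎

*Proof of (b).* Take $a=1-(4\delta)^{1/N}$, $w=128ae^{-\ell}<10^{-3}$, and $\varepsilon=w/4$. Since $q\ge(1-a)\pi$, the event $J_\pi(\hat r)\le\eta$ has probability at least $(1-a)^N/2=2\delta$ under $q$.

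On this event, (14) gives $\omega(\hat r)\le1$, and (15) gives $\hat r(I)\le3w$. The KL divergence between Bernoulli laws with means $x$ and $y$ is at least $x(\log(x/y)-1)$. Thus

$$
K_q(\hat r)\ge a(\ell-\log384-1)\ge a(\ell-7).
$$

Finally, $a\ge\frac12\min\{1,\log(1/(4\delta))/N\}$, because $1-e^{-t}\ge\frac12\min(1,t)$. ∎

## D Simultaneous minimax estimation

We prove Corollary 5. Replacing a density estimator $\hat q$ by $(1-\xi)\hat q+\xi\varphi$, with $\varphi$ Gaussian, adds at most $-\log(1-\xi)$ to its KL risk. So positive estimators come arbitrarily close to $K_n^*$.

For (a), choose a positive $\hat q$ and a field $\hat s$ whose worst-case risks are at most $cK_n^*/2$ and $cJ_n^*/2$. Both may use all $n$ points. Take $\lambda=J_n^*/K_n^*$. Since (5) holds for every realization of the data,

$$
\frac{\mathbb E_pJ_p(r_\lambda)}{J_n^*}+\frac{\mathbb E_pK_p(r_\lambda)}{K_n^*}\le c\qquad\text{for all }p\in\mathcal P .
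$$

Both terms are nonnegative, which proves the claim.

For (b), let $b_n=nK_n^*$, $N=\lfloor n/\sqrt{b_n}\rfloor$, and $m=n-N$, so that $m/n\to1$. On the first $m$ points, fit a positive $\hat q$ and a field $\hat s$, each within a factor $1+1/b_n$ of its minimax risk. Run Algorithm 1 on the remaining points with $\eta=J_m^*/b_n$. Theorem 2 and Jensen's inequality give, uniformly over $\mathcal P$,

$$
\mathbb E_pJ_p(\hat r)\le\Big(1+\frac2{b_n}\Big)J_m^*,\qquad
\mathbb E_pK_p(\hat r)\le\Big(1+\frac1{b_n}\Big)K_m^*+\frac{\log(2+b_n)}{\sqrt{b_n}}\,K_n^* .
$$

Since $b_n\to\infty$, the result follows. ∎

## E Other scoring rules

We prove Theorem 6. Let $G(R)=\Delta_R(Q')$, which is continuous and nonnegative. For $\lambda>0$, let $R_\lambda$ minimize

$$
G(R)+\lambda\,\mathrm{KL}(Q\|R)
$$

over probability measures on $\mathcal X$. A minimizer exists, because the objective is lower semicontinuous on a compact set. The objective is finite at $Q$, so $Q\ll R_\lambda$. Put $W_\lambda=dQ/dR_\lambda$, choosing the minimizers and their derivatives measurably in $\lambda$.

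Fix $P\ll Q$. Write $R=R_\lambda$, $z=dP/dR$, and $R^\varepsilon=(1-\varepsilon)R+\varepsilon P$. Properness gives $\int S(R^\varepsilon,\cdot)\,dR\ge\int S(R,\cdot)\,dR$, and hence

$$
G(R^\varepsilon)\le(1-\varepsilon)G(R)+\varepsilon\big(\Delta_P(Q')-\Delta_P(R^\varepsilon)\big).
$$

Since $R$ is a minimizer and $G(R)\ge0$,

$$
0\le\Delta_P(Q')-\Delta_P(R^\varepsilon)+\lambda\int\frac{-\log(1-\varepsilon+\varepsilon z)}\varepsilon\,dQ .
$$

For $\varepsilon\le\frac12$ the integrand is at most $2\log2$, and it decreases to $1-z$ as $\varepsilon\downarrow0$. Also $\int z\,dQ=\mathbb E_PW_\lambda$. Monotone convergence and continuity of $S$ therefore give

$$
\Delta_P(R_\lambda)+\lambda\,\mathbb E_PW_\lambda\le\Delta_P(Q')+\lambda ,
$$

which is the analogue of (3).

Because $P\ll Q$, the ratio $W_\lambda$ is positive and finite $P$-almost surely, and $dP/dR_\lambda=(dP/dQ)\,W_\lambda$. Run the updates of Algorithm 1, and return $R_{\lambda_n}$ for a uniformly chosen $n\in\{0,\dots,N\}$. The argument of Appendix B.1 for a uniformly chosen index now applies, with $\Delta_P$ in place of $J$, and with $dP/dR_\lambda$ and $dP/dQ$ in place of $p_0/\tilde r_\lambda$ and $p_0/q$. ∎
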